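# Safe Decentralized Control of Torque-Limited Exoskeletons with Finitely Many One-Bit Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wearable robot must follow its reference, respect joint limits and recover when its wearer overpowers it. This paper determines the torque and the communication between joints that these tasks require. The plant is a fully actuated rigid human–robot model with exact joint measurements, unknown saturation and deadzone, and a disturbance that obeys fixed bounds after a finite time. Without friction, the torque threshold is the disturbance bound plus the larger of the peak gravity torque and the eventual peak inverse-dynamics torque of the reference. Above this threshold, and without joint limits, a model-free controller with a growing gain tracks exponentially from every initial state, and its joints exchange only finitely many one-bit messages. If the torque margin and the disturbance bounds hold from the start, a suitably tuned version also respects joint limits under a sharp condition on the initial kinetic energy. Below the threshold, the reference or some set point cannot be tracked by any input. Finally, for each $\kappa>1$ there is a damped two-joint arm with $\kappa$ times the threshold torque on which no deterministic controller can always recover with a bounded total number of messages.

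## I. Introduction

### A. Overview

In physical human–robot interaction (pHRI), the operator's inertia is unknown, muscle torque varies irregularly, and the motors are often weaker than the wearer. Decentralized control is attractive because each joint can be designed separately. It raises two questions: how strong must the motors be, and how much must the joints tell one another?

### B. Related Works

*1) Exoskeleton Control:* Hejrati and Mattila [1] combine virtual decomposition control (VDC) [2] with neural networks and a barrier function. Their Theorem 4 asserts asymptotic stability under unknown saturation and deadzone, and its proof also concludes that the joints stay in a safe region. That proof treats the network residual, which contains the human torque and the disturbance, as constant. It also imposes no relation between the torque limits and the task, although one is necessary (Theorem 3 below). The recent modular design [3] proves exponential stability in the nominal case and semiglobal ultimate boundedness under inertial uncertainty.

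*2) Safe pHRI Control:* Global tracking with bounded inputs is achieved in [4], [5] for known or linearly parameterized dynamics, under sufficient conditions that add separate bounds on the terms of the model. State and input constraints are combined with parametric adaptation in [6]. The model-free laws of Das and Jagtap [7] and Gkesoulis et al. [8] keep the error in funnels of nonvanishing width. Their sufficient torque conditions depend on the initial funnel sizes.

Closest to our local analysis are the relay laws of Pyatnitskii [9] and Matyukhin [10], which stabilize motions that can be realized with a torque reserve. Lemma 4 is a boundary-layer version of that argument, using the energy function of [11]. A static torque reserve also underlies the controllability criteria of [12]. We further borrow time scaling [13], [14], regulation before tracking [15], nested saturations [16] and a vanishing error layer [17].

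### C. Aims and Contributions

We strengthen Theorem 4 of [1] by changing its controller. Each joint follows a copy of a common virtual clock, which slows down when any joint raises an alarm and afterwards regains the lost time.

- Above an explicit torque threshold, every motion that eventually stays in the workspace converges exponentially to the reference, with finitely many alarms. The disturbance need only be measurable, locally bounded and eventually within its bounds (Theorem 1).
- When the bounds hold from the start, joint limits are respected under an energy condition, with one parameter tuned from bounds on the plant (Theorem 2).
- The threshold is sharp for the task of tracking the reference and all set points. With viscous friction, the task also includes slowed copies of the reference. The energy condition is sharp as well (Theorem 3).
- On a damped two-joint arm, $N$ pushes can force any deterministic controller to send $N$ messages. Such an arm exists for every fixed factor of surplus torque (Theorem 4).

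To our knowledge, neither this global threshold nor this communication bound has been established before for manipulators.

Section II collects preliminaries and Section III gives the model. Section IV presents the controller and its guarantees, Section V the lower bounds, and Section VI the conclusion.

## II. Mathematical Preliminaries

### A. Notation

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The saturation $\sigma_a(x)=\max\{-a,\min\{x,a\}\}$ acts componentwise, and each component is 1-Lipschitz in $x$ and in $a$. Differential inequalities hold almost everywhere.

We use the following comparison principle. If $f$ is absolutely continuous and $\dot f\le0$ on $\{f>0\}$, then $f\le 0$ persists once it holds. If moreover $\dot f\le-g$ on that set, where $g\ge0$ and $\int^\infty g=\infty$, then $f\le0$ is reached in finite time.

### B. Design Functions and a Lemma

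Fix $\lambda>0$ and $C^1$ functions $\epsilon,\psi$ on $[0,\infty)$ with

$$0<\epsilon\le1,\quad -\tfrac{\lambda}{8}\epsilon^2\le\dot\epsilon\le0,\qquad 0<\psi\le\epsilon^2,\quad -\tfrac{\lambda}{2}\psi\le\dot\psi\le0. \tag{1}$$

Then $\int^\infty\epsilon=\infty$ and $\epsilon(t)\ge\epsilon(0)e^{-\lambda t/8}$. Also $\psi(t')\le\psi(t)e^{\lambda(t-t')/2}$ for $t'\le t$. Constant functions are allowed, and so is

$$\epsilon(t)=\frac{\epsilon_0}{1+\lambda\epsilon_0t/8},\qquad \psi(t)=\epsilon_0^2e^{-\lambda t/2},\qquad 0<\epsilon_0\le1. \tag{2}$$

**Lemma 1.** Let $0<a\le1$, and let the scalar $x$ satisfy $\dot x=-\lambda\sigma_{a\epsilon}(x)+f$ with $|f|\le\lambda a\epsilon/2$ on $[T,\infty)$. Then $|x|\le a\epsilon$ is reached in finite time and persists. From then on, $\dot x=-\lambda x+f$.

**Proof.** Where $|x|>a\epsilon$, we have $\frac{d}{dt}(|x|-a\epsilon)\le-\frac38\lambda a\epsilon$. ∎

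## III. The Augmented Human–Robot Model

### A. Rigid Body Part

Consider a fixed-base arm with $n$ revolute joints. As in [1], each link is merged with the limb segment attached to it:

$$\mathcal M_j\dot{\mathcal V}_j+\mathcal C_j\mathcal V_j+\mathcal G_j=\mathcal F_j^*-F_j,\qquad \mathcal V_j=J_j(q)\dot q. \tag{3}$$

Here $\mathcal M_j$ is constant, $\mathcal C_j$ is skew-symmetric and linear in the angular velocity, and $\mathcal F_j^*$ is the net wrench. The term $F_j$ collects disturbances and unmodeled wrenches.

### B. Actuator Part

The joints obey

$$\mathcal I_i\ddot q_i+D_i\dot q_i=u_i-\tau_{ai}-\tau_{hi},\qquad \tau_a=\textstyle\sum_jJ_j^T\mathcal F_j^*, \tag{4}$$

where $\tau_{hi}$ collects the human torque and unmodeled joint torques. The model of [1] has no separate viscous term and corresponds to $D_i=0$.

The applied torque is $u_i=\mathcal B_i(\tau_i)$, where $\tau_i$ is the command. The unknown map $\mathcal B_i$ is locally Lipschitz, and for some $h>0$,

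$$|\mathcal B_i|\le U_i,\qquad \mathcal B_i(\tau)=U_i\operatorname{sgn}\tau\quad\text{for }|\tau|\ge h. \tag{5}$$

A saturation in series with a deadzone has this form. Combining (3) and (4) gives

$$M(q)\ddot q+C(q,\dot q)\dot q+D\dot q+G(q)=u-d, \tag{6}$$

where

$$M=\operatorname{diag}(\mathcal I_i)+\sum_j J_j^T\mathcal M_jJ_j,\qquad C=\sum_j J_j^T(\mathcal M_j\dot J_j+\mathcal C_jJ_j),$$

and $D=\operatorname{diag}(D_i)$, $G=\sum_j J_j^T\mathcal G_j$, $d=\tau_h+\sum_j J_j^TF_j$.

### C. Assumptions and the Torque Threshold

We use only the following properties of (6), which hold for revolute arms.

**Assumption 1.** $M$ is symmetric and $C^1$, with $m_1I\preceq M\preceq m_2I$, $m_1>0$ and $\dot M=C+C^T$. The matrix $C(q,\dot q)$ is linear in $\dot q$. Its coefficients, $M$ and $G$ are bounded and Lipschitz in $q$. The matrix $D\succeq0$ is constant.

**Assumption 2.** The disturbance is *admissible*: it is measurable and locally bounded, and $|d_i(t)|\le\delta_i$ for all $i$ and $t\ge t_p$, where $t_p<\infty$ is unknown.

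An interval on which these bounds fail is called a *push*.

**Assumption 3.** The workspace $Q$ is a product of open intervals, possibly $\mathbb R^n$. The reference $q_d:[0,\infty)\to Q$ is $C^2$, its derivatives $q_d',q_d''$ are bounded, and $q_d''$ is uniformly continuous.

The torque needed to pass through $q_d(\theta)$ at $\omega$ times the nominal speed is

$$\Gamma(\theta,\omega)=\omega^2\big[M(q_d)q_d''+C(q_d,q_d')q_d'\big]+\omega Dq_d'+G(q_d), \tag{7}$$

with $q_d$ and its derivatives evaluated at $\theta$. Define

$$H_i=\delta_i+\sup_Q|G_i|,\qquad R_i=\delta_i+\limsup_{\theta\to\infty}\max_{0\le\omega\le1}|\Gamma_i(\theta,\omega)|,\qquad U_i^*=\max\{H_i,R_i\}. \tag{8}$$

If $D=0$, then $\Gamma$ is affine in $\omega^2$. In that case

$$U_i^*=\delta_i+\max\Big\{\sup_Q|G_i|,\ \limsup_{t\to\infty}|\Gamma_i(t,1)|\Big\},$$

and $\Gamma(t,1)$ is the inverse-dynamics torque of the reference.

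**Assumption 4.** $U_i>U_i^*$ for every $i$. Equivalently, there are $\mu>0$ and $\theta_*\ge0$ such that

$$|G_i(q)|+\delta_i\le U_i-2\mu,\qquad |\Gamma_i(\theta,\omega)|+\delta_i\le U_i-2\mu \tag{9}$$

for all $q\in Q$, $\theta\ge\theta_*$ and $\omega\in[0,1]$.

The *data* are $n,\lambda,h,U_i,\delta_i,\mu$ and the bounds and Lipschitz constants in Assumptions 1 and 3. Unless stated otherwise, constants, including $c$ and those in $O(\cdot)$, depend only on the data. Put

$$\mu_i=U_i-H_i\ge2\mu,\qquad \gamma=\frac{\mu}{2\sqrt{m_2}},\qquad E=\tfrac12\dot q^TM\dot q,\qquad \rho=\sqrt{2E}.$$

The tracking error is $\tilde x(t)=|q(t)-q_d(t)|+|\dot q(t)-q_d'(t)|$.

## IV. Control Design and Stability Proof

### A. Velocity Computation and Control Law

Every joint runs an identical copy of a clock $(\theta,\omega)$, with $\theta(0)=0$ and $\omega(0)\in[0,1]$. The required velocity $v$ and the command are

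$$e=q_d(\theta)-q,\qquad v=\omega q_d'(\theta)+\lambda\sigma_\epsilon(e),\qquad s=v-\dot q,\qquad \tau_i=s_i/\psi. \tag{10}$$

Fix polling times $0=t_0<t_1<\cdots\to\infty$, which may be arbitrarily sparse. At $t_k$, joint $i$ broadcasts a one-bit *alarm* if $|e_i|>\epsilon$ or $|s_i|>\epsilon$. A poll without alarms is *silent*. On $[t_k,t_{k+1})$, set $\chi=1$ if the poll at $t_k$ was silent and $\chi=0$ otherwise. The clock obeys

$$\dot\theta=\omega,\qquad \dot\omega=\lambda\sigma_\epsilon\big(\chi[1+\sigma_{\epsilon/4}(z)]-\omega\big),\qquad z=\lambda(t-\theta)+1-\omega. \tag{11}$$

Joint $i$ thus uses only its own state, its own reference and the alarms. The torque is continuous in time, since $\chi$ enters only $\dot\omega$. From (10),

$$\dot e=-\lambda\sigma_\epsilon(e)+s. \tag{12}$$

Between polls, the closed loop is locally Lipschitz in the state. The estimate $\dot\rho\le|u-d-G|/\sqrt{m_1}$ and Lemma 2(a) exclude finite escape. Hence solutions are unique and exist for all time.

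### B. Clock Part

**Lemma 2.**

(a) For any alarms, $0\le\omega\le1+\epsilon$, $|\dot\omega|\le\lambda\epsilon$ and $0\le\theta\le t$.

(b) If $\chi=0$ eventually, then $\omega\to0$.

(c) If $\chi=1$ eventually, then $|t-\theta|+|1-\omega|=o(\psi)$.

**Proof.** Write $y=1-\omega$ and $\zeta=t-\theta$, so that $\dot\zeta=y=-\lambda\zeta+z$.

(a) If $\omega<0$, then $\dot\omega>0$. If $\omega>1+\epsilon$, then $\dot\omega\le-3\lambda\epsilon/4\le\dot\epsilon$. This gives the bounds on $\omega$, and hence $y\ge-\epsilon$. Where $z<0$, we have $\dot\omega\le\lambda\sigma_\epsilon(y)\le\lambda y$, so $\dot z\ge0$. Since $z(0)\ge0$, it follows that $z\ge0$ and $\zeta\ge0$.

(b) Apply Lemma 1 to $\dot\omega=-\lambda\sigma_\epsilon(\omega)$.

(c) Now $\dot y=-\lambda\sigma_\epsilon(y+\sigma_{\epsilon/4}(z))$. Where $|y|>\epsilon/2$, we have $\frac d{dt}(|y|-\epsilon/2)\le-3\lambda\epsilon/16$. So eventually $|y|\le\epsilon/2$, and the outer saturation is inactive. Then $\dot z=-\lambda\sigma_{\epsilon/4}(z)$. By Lemma 1, $z$ decays like $e^{-\lambda t}$. Therefore $\zeta$ and $y$ decay at least like $te^{-\lambda t}$, which is $o(\psi)$. ∎

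### C. Rigid Body and Actuator Dynamics Part

Assumptions 1–4 are in force in this subsection. Let $I=[T,T')$ with $t_p\le T<T'\le\infty$, and let $\epsilon(T)\le\eta\le1$. We distinguish two situations:

- **(P)** The clock is parked: $\omega\le\eta$ and $q\in Q$ on $I$.
- **(C)** The arm is close to the path: $\theta(T)\ge\theta_*$ and $|e(T)|_\infty\le\eta$.

**Lemma 3.** There are constants $c_1>0$ and $A\ge\sqrt n$ such that, under (P), on $I$,

$$\dot E\le-\sum_i\mu_i|\dot q_i|+c_1\eta,\qquad \rho(t)\le\max\{\rho(T)-\gamma(t-T),\,c_1\eta/\gamma\}. \tag{13}$$

Moreover, $|s|\le A\eta$ whenever $\rho\le c_1\eta/\gamma$.

**Proof.** Under (P), $|v_i|+h\psi=O(\eta)$. Assumption 1 gives $\dot E\le\sum_i\dot q_i(u_i-G_i-d_i)$.

If $|\dot q_i|\ge|v_i|+h\psi$, then (5) gives $u_i=-U_i\operatorname{sgn}\dot q_i$, and the $i$th term is at most $-\mu_i|\dot q_i|$. Otherwise that term is at most

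$$(2U_i-\mu_i)|\dot q_i|\le-\mu_i|\dot q_i|+2U_i(|v_i|+h\psi).$$

This proves the first inequality. It implies $\rho\dot\rho\le-2\gamma\rho+c_1\eta$, so $\dot\rho\le-\gamma$ where $\rho>c_1\eta/\gamma$. Comparison gives the second inequality. Finally, $|s|\le|v|+\rho/\sqrt{m_1}$. ∎

Let $r=(s^TMs)^{1/2}$ and

$$K=\frac{2h}{\gamma}\sum_iU_i,\qquad K_1=\frac K{\sqrt{m_1}},\qquad A'=A\sqrt{m_2/m_1}.$$

**Lemma 4.** There is a constant $\epsilon_*\in(0,1]$ with the following property. Suppose that $\eta\le\epsilon_*$, that $|s(T)|\le A\eta$, and that (P) or (C) holds. Then on $I$, whatever alarms occur,

$$r(t)\le\max\{r(T)-\gamma(t-T),\,K\psi(t)\},\qquad |s|\le A'\eta, \tag{14}$$

$$\pm e_i(t)\le\max\{\pm e_i(T),\eta\}+\eta. \tag{15}$$

If $T'=\infty$, then the alarms stop and $|e|+|s|\le c\psi$ for all large $t$.

**Proof.** Let $I'$ be the maximal initial subinterval of $I$ on which $|s|<2A'\eta$ and, in case (C), $|e|_\infty<3\eta$. On $I'$, (12) gives $\dot e=O(\eta)$, and so $\frac d{dt}\sigma_\epsilon(e)=O(\eta)$. By Lemma 2(a),

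$$v=\omega q_d'(\theta)+O(\eta),\qquad \dot q=\omega q_d'(\theta)+O(\eta),\qquad \dot v=\omega^2q_d''(\theta)+O(\eta).$$

Define $w=M\dot v+C(q,\dot q)v+Dv+G+d$. Then (6) becomes $M\dot s+Cs+Ds=w-u$. Furthermore,

$$w=G(q)+d+O(\eta)\ \text{ under (P)},\qquad w=\Gamma(\theta,\min\{\omega,1\})+d+O(\eta)\ \text{ under (C)}.$$

Choose $\epsilon_*$ so that these remainders are at most $\mu$ and

$$\tfrac12K\lambda\epsilon_*^2\le\gamma,\quad K\epsilon_*\le A\sqrt{m_2},\quad K_1\epsilon_*\le\min\{1,\lambda/2\},\quad m_2A^2\epsilon_*\le2\gamma\sqrt{m_1}. \tag{16}$$

By (9), $|w_i|\le U_i-\mu$. Treating the cases $|s_i|\ge h\psi$ and $|s_i|<h\psi$ separately, (5) gives

$$s_i(w_i-u_i)\le-\mu|s_i|+2U_ih\psi.$$

Since $\dot M=C+C^T$ and $D\succeq0$,

$$r\dot r\le s^T(w-u)\le-2\gamma r+\gamma K\psi.$$

Thus $\dot r\le-\gamma$ where $r>K\psi$. By (1) and (16), the bound for $r$ in (14) has derivative at least $-\gamma$, so it holds on $I'$ by comparison. In particular $r\le\sqrt{m_2}A\eta$, which gives $|s|\le A'\eta$.

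Next let $g(t)=\max\{r(T)-\gamma(t-T),0\}/\sqrt{m_1}$. By (16), $|s|\le g+\lambda\epsilon/2$, and

$$\int_T^\infty g=\frac{r(T)^2}{2\gamma\sqrt{m_1}}\le\eta.$$

Where $\pm e_i>\eta$, (12) gives $\pm\dot e_i\le g$. Comparison proves (15) on $I'$, and in case (C) this means $|e|_\infty\le2\eta$. Both inequalities defining $I'$ have been strictly improved, so $I'=I$.

If $T'=\infty$, then eventually

$$|s|\le K_1\psi\le\min\{1,\lambda/2\}\,\epsilon. \tag{17}$$

Lemma 1 then gives $|e|_\infty\le\epsilon$ for all large $t$, so the alarms stop. From then on $\dot e=-\lambda e+s$. Variation of constants and (1) give $|e|\le(1+2K_1/\lambda)\psi$ for all large $t$. ∎

### D. Stability and Safety of the Entire System

**Theorem 1.** Let Assumptions 1–4 hold, and let $\lim_{t\to\infty}\epsilon(t)<\epsilon_*$. Every solution of (6), (10), (11) that lies in $Q$ for all large $t$ raises only finitely many alarms, has a bounded command $\tau$, and satisfies

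$$\tilde x(t)\le c\,\psi(t)\qquad\text{for all large }t. \tag{18}$$

In particular, take the choice (2), which uses no plant information, and $Q=\mathbb R^n$. Then for every initial state and every admissible disturbance, the error converges to zero exponentially at the chosen rate $\lambda/2$.

**Proof.** See Appendix A.

Let $\Delta_i$ be the distance from $q_i(0)$ to the nearer limit of joint $i$.

**Theorem 2.** Let Assumptions 1–4 hold with $t_p=\theta_*=0$. Suppose that $q(0)\in Q$ and that $q_d$ stays at least $\ell>0$ away from every joint limit.

(a) Let $\omega(0)=0$ and

$$E(0)\le\mu_i(\Delta_i-\ell)\qquad\text{for all }i. \tag{19}$$

There is $\epsilon_s>0$, depending only on the data, $\ell$ and an upper bound for $E(0)$, with the following property. If $\epsilon(0)\le\epsilon_s$, then $q(t)\in Q$ for all $t\ge0$ and the conclusions of Theorem 1 hold. If also $\dot q(0)=0$, then $|\dot q_i(t)|\le\sup|q_{di}'|+c\,\epsilon(0)$ for all $t$.

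(b) Let $\omega(0)=1$. There is a constant $c_0>0$ such that, if $\epsilon(0)\le c_0$ and $\tilde x(0)\le c_0\epsilon(0)$, no alarm is raised and, for all $t\ge0$,

$$\theta(t)=t,\qquad |q-q_d|_\infty\le\epsilon,\qquad \tilde x(t)\le c\big(\tilde x(0)e^{-\lambda t/2}+\psi(t)\big).$$

**Proof.** See Appendix B.

Since $\ell$ may be decreased, part (a) covers every initial state with $E(0)<\min_i\mu_i\Delta_i$. This includes every state of rest in $Q$.

**Corollary 1.** Let Assumptions 1–4 hold with $\theta_*=0$. Let $\epsilon<\epsilon_*$ be constant, let $t_k=kT_s$, and suppose $q(t)\in Q$ for $t\ge t_p$. Then the number of alarms after $t_p$ is bounded in terms of the data, $\epsilon$, $T_s$ and upper bounds for $|e(t_p)|$ and $|\dot q(t_p)|$.

**Proof.** See Appendix A.

**Remark 1.** The regressor and network terms of [1] are not needed. If they are clipped to a level $\bar f$, they may be added to $\tau_i$: the estimates above hold with $h+\bar f$ in place of $h$.

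## V. Results on Optimality

### A. Torque and Energy

**Theorem 3.** Let Assumptions 1 and 3 hold.

(a) Suppose $U_i<U_i^*$ for some $i$. Then there are a constant admissible disturbance and a reference $x$ such that no input with $|u_i|\le U_i$ achieves $q-x\to0$ and $\dot q-\dot x\to0$. The reference is a set point in $Q$ or $q_d(\omega t)$ for some $\omega\in(0,1]$. If $D=0$, it is a set point or $q_d$ itself.

(b) The condition $U_i>H_i$ cannot be dropped from Theorem 1, even if only $q_d$ is to be tracked.

(c) There is a plant with initial states arbitrarily far from or near to rest for which $E(0)\ge\mu_1\Delta_1$ makes contact with a joint limit unavoidable, whatever the input.

**Proof.** (a) If $U_i<H_i$, choose a set point with $|G_i|+\delta_i>U_i$. Otherwise $H_i\le U_i<R_i$. Choose $\theta_k\to\infty$ and $\omega_k\to\omega$ that realize $R_i$, with $\omega_k\in\{0,1\}$ if $D=0$. Since $\Gamma$ is Lipschitz in $\omega$ uniformly in $\theta$, we have $|\Gamma_i(\theta_k,\omega)|+\delta_i\to R_i$. Also $\omega\ne0$, because $H_i<R_i$. Take $x(t)=q_d(\omega t)$.

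In either case, the inverse-dynamics torque $\tau_x$ of $x$ is uniformly continuous, and $\limsup\varsigma\tau_{x,i}+\delta_i>U_i$ for some sign $\varsigma$. Let $d_i\equiv\varsigma\delta_i$, with the other components zero. There are then $\alpha,L>0$ and arbitrarily late intervals of length $L$ on which

$$\varsigma(u_i-d_i-\tau_{x,i})\le-\alpha.$$

On the other hand, (6) can be written as

$$\tfrac d{dt}(M\dot q)=u-d+C^T\dot q-D\dot q-G.$$

The reference satisfies the same identity with $\tau_x$ in place of $u-d$. If tracking held, subtracting and integrating would give $\int_t^{t+L}(u-d-\tau_x)\to0$, a contradiction.

(b) Take $\ddot q-\tanh q=u$, $Q=\mathbb R$, $q_d=0$ and $\delta_1=0$. Then $R_1=0$ and $H_1=1$. If $U_1<1$ and the arm starts at rest with $\tanh q>U_1$, then $\ddot q>0$ forever.

(c) Take $m\ddot q=u-d$, $Q=(-1,1)$, $q(0)\ge0$, $\dot q(0)>0$ and $d\equiv-\delta_1$. Then $m\ddot q\ge-\mu_1$, so $q$ reaches at least $q(0)+E(0)/\mu_1$. If $E(0)\ge\mu_1\Delta_1$, this is at least $1$. ∎

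### B. Communication

A *message-passing controller* consists of one deterministic causal law per joint. Each law sees the time, the history of its own joint's position and velocity, and the messages received. It selects $|u_i|\le U_i$ and may broadcast messages of any content. It may depend on the exact model and the whole reference.

We require only that the controller be *well posed*, in two senses. First, for each disturbance the closed loop has exactly one solution on $[0,\infty)$, also if the channel is cut at some time. Second, after such a cut, each local loop has a solution when the motion of the other joints is prescribed.

**Theorem 4.** For every $\kappa>1$, there is a two-joint arm with viscous friction, $Q=\mathbb R^2$, a periodic reference and torque limits $U_i=\kappa U_i^*$ that has the following property. Fix an initial state, and suppose that a well-posed message-passing controller achieves $\tilde x\to0$ for every admissible disturbance. Then for every $N$, some admissible disturbance with at most $N$ pushes forces it to send at least $N$ messages. The amplitude and duration of the pushes depend only on $\kappa$.

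**Proof.** Let $b=1/(100\kappa)$ and $\Phi(x)=1+b\cos^2x$. Consider

$$\tfrac d{dt}\big(\Phi(q_2)\dot q_1\big)=u_1-d_1,\qquad \ddot q_2+\dot q_2+\tfrac b2\dot q_1^2\sin2q_2=u_2-d_2. \tag{20}$$

This describes a vertical-axis joint carrying a balanced link, and it satisfies Assumption 1. Let $q_d=(\sin t,0)$, $\delta_1=1$ and $\delta_2=b/(20\kappa)$. Then $U_1^*=2+b$ and $U_2^*=\delta_2$, so $U_1\le3\kappa$ and $U_2=b/20$.

We argue by induction, starting from $d=0$. Suppose that a run $q^A$ has at most $j$ pushes and at least $j$ messages, and that its disturbance is eventually zero. If it has infinitely many messages, we are done. Otherwise choose $T$ after the last message such that, for $t\ge T$,

$$d=0,\qquad |\dot q_1^A-\cos t|\le0.01,\qquad |q_2^A|+|\dot q_2^A|\le b.$$

For $t\ge T$, the function $a=\frac b2(\dot q_1^A)^2$ satisfies

$$0\le a\le0.52b,\qquad \int_t^{t+2\pi}a\ge\tfrac b2(\pi-0.08)\ge1.5b.$$

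*Step 1: joint 2 is trapped.* Cut the channel at $T$ and prescribe $q_1=q_1^A$. Apply $d_2=-2b$ on $[T,T+4/b]$ and $d_2=0$ afterwards. Let $x$ be a resulting motion of joint 2, and put $y=x+\dot x$. Then

$$\dot y=-a\sin2x+u_2-d_2.$$

Hence $|\dot y|\le3b$, and $\ddot x=-\dot x+\dot y$ gives $|\dot x|\le3b$. During the push $\dot y\ge b$, so at its end $y\ge4-b>5\pi/6$.

Suppose that $y$ later falls to $2\pi/3$. Then on some interval it descends from $5\pi/6$ to $2\pi/3$ while staying between these values. On that interval $-\sin2x\ge\sqrt3/2-6b>0.8$, so

$$\dot y\ge0.8a-b/20.$$

Each full period of length $2\pi$ increases $y$, and the remaining time lowers it by at most $\pi b/10<\pi/6$. This is a contradiction. Thus $x>2$ at all times after the push.

*Step 2: joint 1 cannot notice.* For $t\ge T$, set

$$d_1=\tfrac d{dt}\Big[\big(\Phi(q_2^A)-\Phi(x)\big)\dot q_1^A\Big].$$

The first equation in (20) gives $|\ddot q_1^A|\le4\kappa$. Therefore

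$$|d_1|\le4\kappa b+1.01\,b\,(b+3b)<1=\delta_1.$$

Moreover, $\frac d{dt}(\Phi(x)\dot q_1^A)=u_1^A-d_1$. The law of joint 1 sees the same history as in run $A$, so it produces the same torque $u_1^A$. Hence $(q_1^A,x)$ solves the closed loop with the channel cut, under an admissible disturbance with one additional push.

*Step 3: a new message is forced.* Apply this disturbance with the channel open. If no message were sent from time $T$ on, uniqueness would give $q_2=x$, and tracking would fail. So a new message is sent. Set the disturbance to zero once both this message and the push are over. By causality, the resulting run has at most $j+1$ pushes and at least $j+1$ messages. This completes the induction. ∎

Consequently, "finitely many" in Theorem 1 cannot be replaced by a bound that is uniform over disturbances. Within this class, no controller without communication has the guarantee of Theorem 1, even with exact model knowledge and $\kappa$ times the torque. In the other direction, Corollary 1 bounds the cost of each recovery from a displacement of bounded size.

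## VI. Conclusion

For the rigid human–robot model, any positive margin above the threshold (8) suffices for model-free tracking with finitely many one-bit messages. Joint limits can be respected under a sharp energy condition, and communication cannot in general be replaced by a fixed factor of extra torque.

The results are theoretical and assume exact measurements and a reliable broadcast. Exact convergence uses the unbounded gain $1/\psi$; a constant gain leaves the residual error in (18). A small margin forces a small $\epsilon$ and a slow recovery. Joint limits are not guaranteed once a push occurs. We have not settled the boundary case $U_i=U_i^*$, or whether Theorem 4 holds without friction.

## VII. Appendix

### A. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Take $\eta=\epsilon_*$. For all large $t$, we have $t\ge t_p$, $\epsilon\le\eta$ and $q\in Q$.

First, $\omega$ does not tend to zero. Otherwise (P) holds on a half-line, and Lemma 3 gives a time at which $|s|\le A\eta$. By Lemma 4 the alarms then stop, and Lemma 2(c) gives $\omega\to1$, a contradiction.

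This has two consequences. Since $\omega$ is nonnegative and Lipschitz, Barbalat's lemma gives $\theta\to\infty$. By Lemma 2(b), there are also arbitrarily late silent polls.

Choose a silent poll $T\ge t_p$ with $\epsilon(T)\le\eta$ and $\theta(T)\ge\theta_*$. Then (C) holds and $|s(T)|\le\sqrt n\,\eta\le A\eta$. By Lemma 4, the alarms stop and eventually $|e|+|s|\le c\psi$. Hence the continuous function $\tau=s/\psi$ is bounded. Finally,

$$q-q_d(t)=q_d(\theta)-q_d(t)-e,\qquad \dot q-q_d'(t)=\omega q_d'(\theta)-q_d'(t)+\lambda\sigma_\epsilon(e)-s.$$

Lemma 2(c) and the bounds on $q_d',q_d''$ now give (18). ∎

*Corollary 1.* Here "bounded" refers to the quantities in the statement, and $\eta=\epsilon$. Since $\dot\rho$ is bounded after $t_p$, both $\dot q$ and $e$ stay bounded for any bounded time after $t_p$.

Let $T_c$ be the first silent poll at or after $t_p$. From the first poll at or after $t_p$ until $T_c$, we have $\chi=0$. So (P) holds after a further time of at most $1/(\lambda\epsilon)$, unless $T_c$ comes first. Lemma 3 then gives $|s|\le A\epsilon$ after a bounded time, and (14) gives (17) after another bounded time. From then on, each $|e_i|$ falls at a rate of at least $\lambda\epsilon/2$ until it is at most $\epsilon$, where it remains. The next poll is silent, so $T_c-t_p$ is bounded.

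At $T_c$, (C) holds. The last two steps apply again and show that the alarms stop within a bounded time. Each poll produces at most $n$ alarms. ∎

### B. Proof of Theorem 2

Put $\eta=\epsilon(0)$.

(a) Choose $\epsilon_s$ so that $\eta\le\epsilon_s$ implies

$$\eta<\min\{\epsilon_*,\ell/4\},\qquad c_1\eta\rho(0)/\gamma\le\mu\ell.$$

Let $T_c\le\infty$ be the first silent poll. Until $T_c$, we have $\omega=\theta=0$.

Suppose that $q$ first leaves $Q$ at a finite time $T_e\le T_c$. Then (P) holds on $[0,T_e)$. Let $T_b$ be the smaller of $T_e$ and the first time at which $\rho\le c_1\eta/\gamma$. By (13), $T_b\le\rho(0)/\gamma$. Using (13), (19) and $\mu_i\ge2\mu$,

$$\mu_i\int_0^{T_b}|\dot q_i|\le E(0)+\frac{c_1\eta\rho(0)}{\gamma}\le\mu_i(\Delta_i-\ell/2).$$

So $q(T_b)$ is at least $\ell/2$ away from every limit. Hence $T_b<T_e$ and $|s(T_b)|\le A\eta$.

Apply (15) on $[T_b,T_e)$. It shows that $q_i$ stays within $2\eta<\ell/2$ of the segment between $q_i(T_b)$ and $q_{di}(0)$. Thus $q(T_e)\in Q$, a contradiction.

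If $T_c$ is finite, (C) holds there with $|s(T_c)|\le A\eta$. Then (15) gives $|q-q_d(\theta)|_\infty\le2\eta<\ell$ for all later times. Therefore $q$ never leaves $Q$, and Theorem 1 applies.

If $\dot q(0)=0$, then (13) gives $\dot q=O(\eta)$ before $T_c$. After $T_c$, (14) gives $\dot q=\omega q_d'(\theta)+O(\eta)$, with $\omega\le1+\eta$. This proves the speed bound.

(b) We have $|s(0)|\le(1+\lambda)\tilde x(0)$. For small $c_0$, Lemma 4 applies at $T=0$ in case (C), and $r(0)\le2\gamma/\lambda$. Hence

$$r(0)-\gamma t\le r(0)(1-\lambda t/2)\le r(0)e^{-\lambda t/2}.$$

By (14), $|s|\le c_2\varphi$, where $\varphi(t)=\tilde x(0)e^{-\lambda t/2}+\psi(t)$ and $c_2$ is a constant independent of $c_0$. By (1), $\varphi\le2c_0\epsilon$. After decreasing $c_0$, we obtain $|s|\le\min\{1,\lambda/2\}\epsilon$ for all $t$.

Lemma 1 then preserves $|e|_\infty\le\epsilon$. So every poll is silent, and (11) gives $(\theta,\omega)=(t,1)$. Variation of constants in $\dot e=-\lambda e+s$ yields

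$$|e(t)|\le|e(0)|e^{-\lambda t}+\frac{2c_2}{\lambda}\varphi(t).$$

The bound on $\dot e$, and hence on $\tilde x$, follows from the same equation. ∎
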